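# Bounded deterioration of the safeguarded symmetric rank-one update and convergence of trust region methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the symmetric rank-one (SR1) update, used with its customary angle test, has a bounded deterioration property. If the secant vectors are bounded by a multiple of the steps, the matrices grow at most linearly, with a slope that depends on the dimension. It follows that the SR1 trust region method drives the lower limit of the gradient norm to zero on every function that is bounded below and has a Lipschitz gradient. No hypothesis on the matrices is needed. The analogous result holds for linearly constrained minimax problems if gradient differences are taken within the smooth pieces.

For the sum of a smooth and a convex function, we show that the matrices are bounded whenever the iterates converge to a point where the Hessian is Hölder continuous and a second order sufficient condition holds. If, in addition, only finitely many updates are skipped and interior steps are computed accurately, the convergence is Q-superlinear. Neither positive definite matrices nor linearly independent steps are assumed.

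**Key words.** Trust regions, symmetric rank-one update, bounded deterioration, superlinear convergence, nonsmooth functions.

## 1 Introduction

Quasi-Newton trust region methods for the problem

$$\text{Minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is closed and convex, add a term $\frac12 s^TB_ks$ to a first order model of $f$. The matrix $B_k$ is built from steps $s_k$ and gradient differences $y_k$. Since it may be indefinite, a natural choice is the symmetric rank-one formula

$$B_{k+1}=B_k+\frac{v_kv_k^T}{v_k^Ts_k},\qquad v_k=y_k-B_ks_k. \tag{2}$$

This formula is applied when

$$|v_k^Ts_k|\ge r\,|v_k|\,|s_k|, \tag{3}$$

where $r\in(0,1)$ is fixed and $|\cdot|$ is the Euclidean norm. See [10, Section 6.2].

Martínez and Moretti [9] analyzed a trust region algorithm for nonsmooth $f$ and polyhedral $\Omega$, assuming bounded matrices. A rank-one update was the best choice of $B_k$ in their experiments, although nothing guaranteed that it satisfied this assumption. They left open the role of such updates and the possibility of admitting growing matrices.

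The same gap exists for smooth unconstrained problems. Powell [12] proved that trust region methods converge if $|B_k|$ grows at most linearly in $k$; see also [16] and, for recent work under growth hypotheses, [8], [14]. However, the direct estimate for (2)–(3), when $|y_k|\le L|s_k|$, is

$$|B_{k+1}|\le |B_k|+(L+|B_k|)/r,$$

which allows exponential growth. Linear growth can be imposed by discarding all large corrections (see [4, Section 8.4]), but this gives a different method.

The local theory is also incomplete, because SR1 is not covered by the bounded deterioration analysis of Broyden, Dennis and Moré [1]. Conn, Gould and Toint [3] and Kelley and Sachs [6] assume uniformly linearly independent steps. Khalfan, Byrd and Schnabel [7] obtain $(n+1)$-step superlinear and $2n$-step quadratic convergence for bounded, positive definite matrices. The closest result to ours is that of Byrd, Khalfan and Schnabel [2]. They prove that the trust region method converges $(n+1)$-step superlinearly if (3) always holds and the matrices are bounded. Other superlinear results concern modified, corrected or regularized updates [15], [17], [18]. Nocedal and Wright [10, Section 6.4] point out that SR1 lacks global and superlinear convergence theorems like those known for BFGS, and we are not aware of a later solution for the unmodified update.

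In this paper we supply such theorems for the trust region method. They rest on one inequality (Theorem 3.3): a suitably weighted sum of the singular values of the error matrix decreases under (2)–(3), up to a term proportional to the error in the secant data. Its consequences are the following.

(a) If $|y_k|\le L|s_k|$, then $|B_k|=O(k)$. This order is attained, and the slope necessarily depends exponentially on $n$ when $r<1/2$.

(b) If, in addition, $f$ is bounded below and the first order model underestimates $f$ by $O(|s_k|^2)$ at most, then the criticality measure has lower limit zero. This covers the textbook SR1 method [10, Algorithm 6.2] and the nonsmooth framework of [9].

(c) Let $f$ be smooth plus convex, and let the iterates converge to a point where the Hessian of the smooth part is Hölder continuous and a second order sufficient condition holds. Then the matrices are bounded and the convergence is R-linear.

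(d) In the situation of (c), suppose that only finitely many updates are skipped and that interior steps solve the subproblem accurately. Then the convergence is *one-step* Q-superlinear. With a Lipschitz Hessian, exact interior steps and SR1 updates only, it is also $(n+1)$-step quadratic.

Thus the boundedness hypothesis of [2] can be deleted and, at the same time, its conclusion can be strengthened. The hypothesis on skipping in (d) cannot be deleted. It holds automatically if a Powell symmetric Broyden update is made whenever (3) fails.

The algorithm is described in Section 2. Section 3 contains the matrix inequality. Global convergence is proved in Section 4 and the rate of convergence in Section 5. Section 6 gives examples that delimit the results, and Section 7 lists some open questions.

## 2 Main model algorithm

The symbol $|\cdot|$ also denotes the spectral norm of a matrix. The trust region is defined by an arbitrary norm $\|\cdot\|$. As in [9] and [13], the first order model is an iteration function $\phi:\Omega\times\mathbb R^n\to\mathbb R$ with the following properties.

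**A1.** $\phi(x,0)=0$ and $\phi(x,\cdot)$ is lower semicontinuous, for every $x\in\Omega$.

**A2.** $\phi(x,ts)\le t\phi(x,s)$ whenever $x,\,x+s\in\Omega$ and $t\in[0,1]$.

We define

$$\chi(x)=-\min\{\phi(x,s)\mid x+s\in\Omega,\ \|s\|\le1\}\ge0,$$

and call $x$ *critical* if $\chi(x)=0$. By A2, this means that $\phi(x,s)\ge0$ for all feasible increments $s$. In the smooth unconstrained Euclidean case, $\phi(x,s)=\nabla f(x)^Ts$ and $\chi(x)=|\nabla f(x)|$.

The algorithm uses constants $c_0\in(0,1]$, $0<\eta<\eta_1<1$ and $0<\gamma_0\le\gamma_1<1\le\gamma_2$. Rejected iterations are numbered too.

**Algorithm 2.1.** Let $x_0\in\Omega$, $\Delta_0>0$ and a symmetric matrix $B_0$ be given. For $k=0,1,\dots$, perform the following steps.

**Step 1. Easy problem.** Put $M_k=1+|B_k|$ and

$$m_k=\min\Big\{\phi(x_k,s)+\tfrac12M_k|s|^2\ \Big|\ x_k+s\in\Omega,\ \|s\|\le\Delta_k\Big\}.$$

If $m_k=0$, stop.

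**Step 2. Trial step.** Let $\Phi_k(s)=\phi(x_k,s)+\frac12s^TB_ks$. Find $s_k$ such that $x_k+s_k\in\Omega$, $\|s_k\|\le\Delta_k$ and

$$P_k\equiv-\Phi_k(s_k)\ge -c_0m_k.$$

**Step 3. Acceptance.** Put $\rho_k=[f(x_k)-f(x_k+s_k)]/P_k$. If $\rho_k>\eta$, accept the step and set $x_{k+1}=x_k+s_k$. Otherwise, set $x_{k+1}=x_k$.

**Step 4. New radius.** With $\bar\Delta_k=\max\{\Delta_k,\gamma_2\|s_k\|\}$, choose

$$\Delta_{k+1}\in\begin{cases}[\gamma_0\|s_k\|,\ \gamma_1\Delta_k]&\text{if }\rho_k\le\eta,\\ [\gamma_0\|s_k\|,\ \bar\Delta_k]&\text{if }\eta<\rho_k<\eta_1,\\ [\Delta_k,\ \bar\Delta_k]&\text{if }\rho_k\ge\eta_1.\end{cases}$$

**Step 5. New matrix.** Compute a secant vector $y_k$. If $v_k=0$, put $B_{k+1}=B_k$. If $v_k\ne0$ and (3) holds, use (2). Otherwise, either *skip* the update, setting $B_{k+1}=B_k$, or use the Powell symmetric Broyden (PSB) formula [11]

$$B_{k+1}=B_k+\frac{v_ks_k^T+s_kv_k^T}{|s_k|^2}-\frac{v_k^Ts_k}{|s_k|^4}\,s_ks_k^T. \tag{4}$$

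**Remarks.** A solution of the easy problem is admissible at Step 2, so the algorithm is well defined. Moreover, $P_k>0$ and $s_k\neq0$.

In the smooth unconstrained Euclidean case, $-m_k\le\chi(x_k)\min\{\Delta_k,\chi(x_k)/M_k\}$. Hence any step that achieves a fixed fraction of the Cauchy decrease is admissible, and the easy problem need not be solved. Algorithm 6.2 of [10] corresponds to $\eta_1=0.1$, $\gamma_0=\gamma_1=0.5$, $\gamma_2=2.5$ and the skipping option.

We also consider the *reset variant*, which follows the radius rule of [9]. In it, Step 5 is executed only after accepted steps, and the radius that follows an accepted step is any number not smaller than a fixed $\underline\Delta>0$.

Our assumption for global convergence is the following.

**A3.** There exists $L>0$ such that, for all $k$,

$$f(x_k+s_k)-f(x_k)\le\phi(x_k,s_k)+\tfrac12L|s_k|^2,$$

and $|y_k|\le L|s_k|$ whenever $y_k$ is computed.

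Assumptions A1–A3 hold for the following two classes, provided that the gradients involved are Lipschitz continuous on a convex set containing the iterates and the trial points.

*Smooth plus convex functions.* Here $f=F+h$, with $F$ differentiable and $h:\mathbb R^n\to\mathbb R$ convex, and

$$\phi(x,s)=\nabla F(x)^Ts+h(x+s)-h(x),\qquad y_k=\nabla F(x_k+s_k)-\nabla F(x_k). \tag{5}$$

*Minimax functions.* Here $f$ is the maximum of finitely many smooth functions $f_i$, and

$$\phi(x,s)=\max_i\{f_i(x)+\nabla f_i(x)^Ts\}-f(x),\qquad y_k=\sum_i\lambda_{k,i}[\nabla f_i(x_k+s_k)-\nabla f_i(x_k)]. \tag{6}$$

The $\lambda_{k,i}$ are any nonnegative weights with sum one, such as the multipliers of the subproblem.

## 3 Bounded deterioration

The results of this section do not depend on how the vectors $s_k\ne0$ and $y_k$ are generated.

For a symmetric matrix $E$, let $\sigma_1(E)\ge\dots\ge\sigma_n(E)$ be its singular values, and put $\sigma_{n+1}(E)=0$. We use the characterization

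$$\sigma_i(E)=\min_{\dim W=n-i+1}\ \max_{u\in W,\ |u|=1}|Eu| \tag{7}$$

and its consequence $|\sigma_i(E)-\sigma_i(E')|\le|E-E'|$. Define

$$q=\frac8{r^2},\qquad \kappa=\sum_{i=1}^nq^{i-1},\qquad \Psi(E)=\sum_{i=1}^nq^{i-1}\sigma_i(E).$$

The smaller singular values receive the larger weights. Clearly,

$$|E|\le\Psi(E)\le\kappa|E|,\qquad|\Psi(E)-\Psi(E')|\le\kappa|E-E'|. \tag{8}$$

It is classical that, on a quadratic function, an SR1 update lowers the rank of the error matrix by one. The first lemma is a quantitative form of this fact.

**Lemma 3.1.** *Let $E$ be symmetric, $|s|=1$, $w=Es$ and $\theta=|w|>0$. Assume that $|w^Ts|\ge r\theta$, and let $E_+=E-ww^T/(w^Ts)$. If $1\le i\le n$ and $\sigma_{i+1}(E)\le r\theta/2$, then*

$$\sigma_i(E_+)\le q\,\sigma_{i+1}(E).$$

**Proof.** Write $\sigma=\sigma_{i+1}(E)$. Let $Z$ be spanned by orthonormal eigenvectors of $E$ corresponding to $\sigma_{i+1}(E),\dots,\sigma_n(E)$. Then $\dim Z=n-i$, and every $z\in Z$ satisfies

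$$|Ez|\le\sigma|z|,\qquad|w^Tz|=|s^TEz|\le\sigma|z|.$$

Consider $u=z+ts$, with $z\in Z$ and $t\in\mathbb R$. From $t\,w^Ts=w^Tu-w^Tz$ we obtain

$$r\theta|t|\le\theta|u|+\tfrac12r\theta|z|.$$

Therefore $|z|\le|u|+|t|\le(1+1/r)|u|+|z|/2$, so that

$$|z|\le4|u|/r.$$

In particular, $u=0$ implies $z=0$ and $t=0$. Thus $W=Z+\mathbb Rs$ has dimension $n-i+1$. Since $E_+s=0$,

$$|E_+u|=|E_+z|\le|Ez|+\frac{\theta\,|w^Tz|}{|w^Ts|}\le\frac{2\sigma}r|z|\le\frac{8\sigma}{r^2}|u|.$$

The result follows from (7). **QED**

**Lemma 3.2.** *Let $E$ be symmetric, $|s|=1$, $w=Es$ and $\theta=|w|>0$.*

*(a) If $|w^Ts|\ge r\theta$ and $E_+=E-ww^T/(w^Ts)$, then $\Psi(E_+)\le\Psi(E)-r\theta/3$.*

*(b) If $E_+=\Pi E\Pi$, where $\Pi=I-ss^T$, then $\Psi(E_+)\le\Psi(E)-\theta^2/(2|E|)$.*

**Proof.** (a) Since $\sigma_1(E)\ge\theta$, there is a largest index $j$ such that $\sigma_j(E)>r\theta/2$. For $i\ge j$, Lemma 3.1 gives

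$$q^{i-1}\sigma_i(E_+)\le q^{i}\sigma_{i+1}(E).$$

For $i<j$, we use $|E_+-E|\le\theta/r$, which gives

$$q^{i-1}\sigma_i(E_+)\le q^{i-1}\sigma_i(E)+q^{i-1}\theta/r.$$

When these inequalities are added, every term of $\Psi(E)$ appears on the right except the $j$-th. As $q-1\ge7/r^2$,

$$\Psi(E_+)-\Psi(E)\le-q^{j-1}\sigma_j(E)+\frac\theta r\,\frac{q^{j-1}-1}{q-1}\le-q^{j-1}r\theta\Big(\frac12-\frac17\Big)\le-\frac{r\theta}3 .$$

(b) Multiplication by an orthogonal projection increases no singular value, so $\sigma_i(E_+)\le\sigma_i(E)$ for all $i$. Moreover, as in the classical analysis of PSB [1], the Frobenius norms satisfy

$$\|E_+\|_F^2\le\|E\Pi\|_F^2=\|E\|_F^2-\theta^2.$$

Hence

$$\theta^2\le\sum_i[\sigma_i(E)^2-\sigma_i(E_+)^2]\le2|E|\sum_i[\sigma_i(E)-\sigma_i(E_+)]\le2|E|\,[\Psi(E)-\Psi(E_+)].$$

**QED**

Now consider a sequence of symmetric matrices $B_k$ in which each transition is of one of three types:

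- for $k\in K_1$, we have $v_k\ne0$, the test (3) holds, and (2) is used;
- for $k\in K_2$, we have $v_k\neq0$ and (4) is used;
- for $k\notin K\equiv K_1\cup K_2$, we have $B_{k+1}=B_k$.

Given any symmetric matrix $A$, define

$$\theta_k=\frac{|y_k-B_ks_k|}{|s_k|},\qquad\varepsilon_k=\frac{|y_k-As_k|}{|s_k|},\qquad
\omega_k=\begin{cases}r\theta_k/3&\text{if }k\in K_1,\\[1mm] \theta_k^2/(2|B_k-A|+2\varepsilon_k)&\text{if }k\in K_2.\end{cases}$$

**Theorem 3.3.** *For all $k\in K$,*

$$\Psi(B_{k+1}-A)\le\Psi(B_k-A)-\omega_k+2\kappa\varepsilon_k. \tag{9}$$

*Consequently, for all $k$,*

$$|B_k-A|+\sum_{j\in K,\ j<k}\omega_j\ \le\ \kappa|B_0-A|+2\kappa\sum_{j\in K,\ j<k}\varepsilon_j. \tag{10}$$

**Proof.** There is a symmetric matrix $D_k$ such that $D_ks_k=y_k-As_k$ and $|D_k|=\varepsilon_k$. Indeed, we can take $\varepsilon_k$ times the identity or times a Householder reflection. Put

$$E_k=B_k-A-D_k,\qquad E_k^+=B_{k+1}-A-D_k. \tag{11}$$

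Then $E_ks_k=-v_k$. With $s=s_k/|s_k|$, formulas (2) and (4) become the transformations (a) and (b) of Lemma 3.2, with $\theta=\theta_k$. Since $|E_k|\le|B_k-A|+\varepsilon_k$, in both cases

$$\Psi(E_k^+)\le\Psi(E_k)-\omega_k.$$

By (8), removing $D_k$ changes each of these two values of $\Psi$ by at most $\kappa\varepsilon_k$. This proves (9). Summing and using (8) once more, we get (10). **QED**

Taking $A=0$, we obtain the growth estimate.

**Corollary 3.4.** *If $|y_j|\le L|s_j|$ for all $j\in K$, then*

$$|B_k|\le\kappa|B_0|+2\kappa L\cdot\#\{j\in K\mid j<k\}.$$

The last lemma of this section is needed only for the order of convergence. Estimates for one out of $n+1$ consecutive steps originate in [7] and [2]. The bound below is linear in $\varepsilon$ and does not involve the size of $B_k$.

**Lemma 3.5.** *Suppose that, for $j=k,\dots,k+n$, we have $\varepsilon_j\le\varepsilon$ and either $v_j=0$ or $j\in K_1$. Then*

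$$\min_{k\le j\le k+n}\theta_j\le4\kappa\varepsilon/r.$$

**Proof.** Let $a_0=0$ and $a_{l+1}=qa_l+2\varepsilon$, so that $a_l\le a_n=2\kappa\varepsilon$ for $l\le n$. Assume that $\theta_j>2a_n/r$ for $j=k,\dots,k+n-1$, since otherwise there is nothing to prove. These indices then belong to $K_1$. With the notation (11), we claim that

$$\sigma_{n+1-l}(E_{k+l})\le a_l,\qquad l=0,\dots,n.$$

This is trivial for $l=0$. If it holds for some $l<n$, Lemma 3.1 gives $\sigma_{n-l}(E^+_{k+l})\le qa_l$. Since $|E_{k+l+1}-E^+_{k+l}|\le2\varepsilon$, the claim holds for $l+1$. For $l=n$ it yields $\theta_{k+n}\le|E_{k+n}|\le a_n$. **QED**

## 4 Global convergence

Once Corollary 3.4 is available, we can argue along the lines of Powell [12]. We give the details because the same lemmas are needed in Section 5.

From now on, A1 and A2 are assumed. The letters $c$, $c'$ and $C$ denote positive constants independent of $k$, which may change from one formula to the next. We write $N_k=\max\{M_0,\dots,M_k\}$.

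**Lemma 4.1.** *If $x_k+d\in\Omega$ and $\phi(x_k,d)\le-a<0$, then*

$$-m_k\ge\frac a2\min\Big\{1,\ \frac{\Delta_k}{\|d\|},\ \frac a{M_k|d|^2}\Big\}.$$

**Proof.** Let $t$ be the minimum on the right. Then $td$ is feasible for the easy problem. By A2, $m_k\le-ta+\frac12M_kt^2|d|^2\le-ta/2$. **QED**

It follows that the algorithm stops at $x_k$ exactly when $x_k$ is critical.

**Lemma 4.2.** *Suppose that Algorithm 2.1, or its reset variant, does not stop and that A3 holds. Let $\{b_k\}_{k\ge k_0}$ be positive and nonincreasing, and assume that*

$$P_k\ge c\,b_k\min\{\Delta_k,\ b_k/N_k\}\quad\text{for all }k\ge k_0. \tag{12}$$

*Then there exists $c'>0$ such that $\Delta_k\ge c'b_k/N_k$ and $P_k\ge c'b_k^2/N_k$ for all $k\ge k_0$.*

**Proof.** If $\rho_k<\eta_1$, then A3 gives

$$(1-\eta_1)P_k\le f(x_k+s_k)-f(x_k)-\Phi_k(s_k)\le\tfrac12(L+M_k)|s_k|^2\le CN_k\|s_k\|^2.$$

Together with (12) and $\Delta_k\ge\|s_k\|$, this shows that $\|s_k\|$ is at least a fixed multiple of $b_k/N_k$.

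Thus, for $c'$ small enough, every iteration $k\ge k_0$ satisfies at least one of the inequalities

$$\Delta_{k+1}\ge c'b_k/N_k,\qquad \Delta_{k+1}\ge\Delta_k.$$

In the reset variant, the first of them holds after every accepted step if $c'b_{k_0}\le\underline\Delta$.

Reduce $c'$ so that $\Delta_{k_0}\ge c'b_{k_0}/N_{k_0}$. As $b_k/N_k$ is nonincreasing, the bound on $\Delta_k$ follows by induction. The bound on $P_k$ then follows from (12), after reducing $c'$ again. **QED**

Fix an integer $p\ge3$ such that $\gamma\equiv\gamma_2^2\gamma_1^{p-2}<1$.

**Lemma 4.3.** *Suppose that Algorithm 2.1 does not stop, and let $k\ge1$. Then either at least $k$ of the iterations $k,\dots,pk-1$ are accepted, or $\Delta_{pk}\le\Delta_0\gamma^k$.*

**Proof.** If the first alternative fails, at most $2k$ of the first $pk$ iterations are accepted. An accepted iteration multiplies the radius by at most $\gamma_2$, and a rejected one multiplies it by at most $\gamma_1$. **QED**

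**Theorem 4.4.** *Assume that A1–A3 hold and that $f$ is bounded below on $\Omega$. Then Algorithm 2.1, as well as its reset variant, either stops at a critical point or generates a sequence such that*

$$\liminf_{k\to\infty}\chi(x_k)=0.$$

*In the second case, if $\{x_k\}$ is bounded and $\phi$ is continuous, at least one limit point is critical.*

**Proof.** Suppose that the algorithm does not stop and that $\chi(x_k)\ge\epsilon$ for all $k\ge k_0$, where $\epsilon\in(0,1]$. Apply Lemma 4.1 with $a=\epsilon$ and with an increment $d$ that attains the minimum defining $\chi(x_k)$. This gives (12) with $b_k=\epsilon$. By Lemma 4.2,

$$\Delta_k\ge c/N_k,\qquad P_k\ge c/N_k\qquad\text{for all }k\ge k_0. \tag{13}$$

For Algorithm 2.1, Corollary 3.4 gives $N_k\le C(k+1)$. By (13), the second alternative of Lemma 4.3 is impossible for large $k$. Therefore

$$f(x_k)-f(x_{pk})\ge\eta ck/N_{pk}\ge c'$$

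for all large $k$. This is a contradiction, since $\{f(x_k)\}$ is nonincreasing and bounded below.

For the reset variant, Corollary 3.4 gives $N_k\le C(1+S_k)$, where $S_k$ is the number of steps accepted before iteration $k$. If $S_k$ were bounded, we would have $\Delta_k\to0$, contrary to (13). So infinitely many steps are accepted. By (13), for large $j$, the $j$-th of them decreases $f$ by at least $c'/j$. This is again a contradiction.

Finally, let $\bar x$ be the limit of a subsequence along which $\chi(x_k)\to0$. If $\bar x$ were not critical, there would be $z\in\Omega$ with $\|z-\bar x\|<1$ and $\phi(\bar x,z-\bar x)<0$. By continuity, $\chi(x)\ge-\phi(x,z-x)\ge c$ for all $x\in\Omega$ near $\bar x$, which is impossible. **QED**

In particular, the SR1 trust region method of [10] satisfies $\liminf|\nabla f(x_k)|=0$ for every $f$ that is bounded below and has a Lipschitz gradient. This holds for any $x_0$, any symmetric $B_0$ and any pattern of skipped updates.

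## 5 Rate of convergence

In this section we consider Algorithm 2.1 without reset, applied to $f=F+h$ with the choices (5). We make the following assumption on a point $x_*\in\Omega$.

**A4.** The point $x_*$ is critical and $F$ is twice continuously differentiable near $x_*$. With $A=\nabla^2F(x_*)$, there exist $\alpha\in(0,1]$ and $\mu>0$ such that $|\nabla^2F(x)-A|=O(|x-x_*|^\alpha)$ as $x\to x_*$, and

$$\phi(x_*,d)+d^TAd\ge\mu|d|^2\quad\text{for all small }d\text{ with }x_*+d\in\Omega. \tag{14}$$

**Remark.** At a critical point, (14) holds if $A$ is positive definite.

If $\Omega$ and $h$ are polyhedral, it also follows from the usual second order sufficient condition: $u^TAu>0$ for every nonzero feasible direction $u$ with $f'(x_*;u)=0$. Indeed, $\phi(x_*,d)=f'(x_*;d)\ge0$ for small feasible $d$. If (14) failed with $\mu=1/j$ at points $d_j\to0$, a limit $u$ of $d_j/|d_j|$ would be a feasible direction with $f'(x_*;u)=0$ and $u^TAu\le0$. Strict complementarity is not needed.

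**Lemma 5.1.** *Under Assumption A4, all $x\in\Omega$ near $x_*$ satisfy*

$$f(x)-f(x_*)\ge\tfrac\mu4|x-x_*|^2, \tag{15}$$

$$-\phi(x,x_*-x)\ge\tfrac\mu2|x-x_*|^2,\qquad-\phi(x,x_*-x)\ge c\,[f(x)-f(x_*)]. \tag{16}$$

**Proof.** With $d=x-x_*$, Taylor's formula gives

$$f(x)-f(x_*)=\phi(x_*,d)+\tfrac12d^TAd+o(|d|^2),$$

$$-\phi(x,-d)=\phi(x_*,d)+d^TAd+o(|d|^2).$$

Since $\phi(x_*,d)\ge0$, both (15) and the first part of (16) follow from (14). The two left-hand sides above differ by $O(|d|^2)$. So the second part of (16) follows from the first. **QED**

We write $e_k=|x_k-x_*|$ and $\delta_k=f(x_k)-f(x_*)$. The quantities $\varepsilon_k$ of Section 3 are now taken with $A=\nabla^2F(x_*)$.

**Theorem 5.2.** *Suppose that Algorithm 2.1, with the choices (5), generates an infinite sequence converging to a point $x_*$ that satisfies A4. Then $\{B_k\}$ is bounded, $e_k\to0$ R-linearly, and*

$$\sum_{k\in K_1}\theta_k+\sum_{k\in K_2}\theta_k^2<\infty. \tag{17}$$

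*If (4) is used only finitely many times, the matrices $B_k$ converge.*

**Proof.** We first show that $N_k=o(k)$, next that the errors are summable, and finally that the matrices are bounded.

The accepted steps tend to zero because $\{x_k\}$ converges. So, given $\epsilon>0$, all late accepted iterations satisfy $\Delta_{k+1}\le\max\{\Delta_k,\epsilon\}$. If there are infinitely many rejections, it follows that $\Delta_k\to0$. In either case, $s_k\to0$ along the whole sequence. Hence A3 holds for some $L$, and

$$\varepsilon_k\le C(e_k+|s_k|)^\alpha\quad\text{for large }k. \tag{18}$$

In particular $\varepsilon_k\to0$, and (10) yields $N_k=o(k)$.

Since the algorithm does not stop, $x_k\ne x_*$. By (15), $\delta_k\ge\mu e_k^2/4>0$ for large $k$. Apply Lemma 4.1 with $d=x_*-x_k$ and $a=c\delta_k$, as permitted by (16). This gives (12) with $b_k=\sqrt{\delta_k}$. By Lemma 4.2,

$$\Delta_k\ge c\sqrt{\delta_k}/N_k,\qquad P_k\ge c\,\delta_k/N_k\qquad\text{for large }k. \tag{19}$$

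Thus a late accepted iteration $j$ satisfies $\delta_{j+1}\le\exp(-c/N_j)\,\delta_j$. Using the two alternatives of Lemma 4.3, we obtain

$$\delta_{pk}\le\max\big\{\exp(-ck/N_{pk})\,\delta_k,\ \ CN_{pk}^2\gamma^{2k}\big\}\quad\text{for large }k. \tag{20}$$

Fix $\beta>2/\alpha$. Since $N_k=o(k)$, (20) implies that there is $k_1$ such that

$$(pk)^\beta\delta_{pk}\le\max\{k^\beta\delta_k,\ 1\}\quad\text{for all }k\ge k_1.$$

So $k^\beta\delta_k$ is bounded along $k=k_1p^j$, $j=0,1,\dots$. As $\delta_k$ is nonincreasing, $\delta_k=O(k^{-\beta})$ for all $k$. By (15), $\sum e_k^\alpha<\infty$.

An accepted step satisfies $|s_k|\le e_k+e_{k+1}$, so $\|s_k\|^\alpha$ is summable over the accepted iterations. By Step 4,

$$\Delta_{k+1}^\alpha-\Delta_k^\alpha\le\begin{cases}\gamma_2^\alpha\|s_k\|^\alpha&\text{if }s_k\text{ is accepted},\\ -(1-\gamma_1^\alpha)\|s_k\|^\alpha&\text{if }s_k\text{ is rejected}.\end{cases}$$

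Summing these inequalities, we see that $\|s_k\|^\alpha$ is summable over the rejected iterations as well. By (18), $\sum\varepsilon_k<\infty$.

Now (10) shows that $\{B_k\}$ is bounded and that $\sum_{k\in K}\omega_k<\infty$, which gives (17). With $N_k$ bounded, (20), the monotonicity of $\delta_k$ and (15) give R-linear convergence. The last assertion follows from (17), because $|B_{k+1}-B_k|\le\theta_k/r$ for $k\in K_1$. **QED**

So far, only the mild decrease condition of Step 2 has been used. For superlinear convergence, steps that lie well inside the trust region must be nearly stationary for the model. Let $\mathcal N_\Omega$ denote the normal cone of $\Omega$.

**A5.** There exist $\zeta\in(0,1]$ and $\tau_k\to0$ with the following property. Whenever $\|s_k\|<\zeta\Delta_k$, there is

$$\xi_k\in\nabla F(x_k)+B_ks_k+\partial h(x_k+s_k)+\mathcal N_\Omega(x_k+s_k)$$

such that $|\xi_k|\le\tau_k(|s_k|+e_k)$.

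Any local minimizer of the trust region subproblem satisfies A5 with $\tau_k=0$. In the smooth unconstrained case, the usual inexact Newton condition $|\nabla f(x_k)+B_ks_k|=o(|\nabla f(x_k)|)$ on interior steps is also sufficient.

**Theorem 5.3.** *In addition to the hypotheses of Theorem 5.2, assume that A5 holds and that only finitely many updates are skipped. Then, for large $k$, all steps are accepted and lie in the interior of the trust region, and*

$$\lim_{k\to\infty}\frac{|x_{k+1}-x_*|}{|x_k-x_*|}=0.$$

*If, moreover, (4) is used only finitely many times and $\tau_k=O(e_k^\alpha)$, then $e_{k+n+1}=O(e_k^{1+\alpha})$.*

**Proof.** For large $k$, either $v_k=0$ or $k\in K$. So (17) gives $\theta_k\to0$, which is the condition of Dennis and Moré [5]. Since $|(B_k-A)s_k|\le(\theta_k+\varepsilon_k)|s_k|$,

$$f(x_k+s_k)-f(x_k)+P_k=\tfrac12s_k^T(A-B_k)s_k+o(|s_k|^2)=o(|s_k|^2). \tag{21}$$

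As $P_k>0$, it follows that $f(x_k+s_k)-f(x_*)\le\delta_k+o(|s_k|^2)$. Applying (15) at $x_k$ and at $x_k+s_k$, we get

$$|s_k|^2\le2e_k^2+2|x_k+s_k-x_*|^2\le C\delta_k+o(|s_k|^2).$$

Thus $|s_k|^2=O(\delta_k)$. By (19) and the boundedness of $N_k$, we conclude that $P_k\ge c|s_k|^2$ for large $k$. Then (21) gives $\rho_k\to1$.

Consequently, from some iteration on, all steps are accepted and the radius does not decrease. Since $s_k\to0$, we eventually have $\|s_k\|<\zeta\Delta_k$. By A5 and the identity $\nabla F(x_{k+1})=\nabla F(x_k)+B_ks_k+v_k$,

$$\xi_k+v_k\in\nabla F(x_{k+1})+\partial h(x_{k+1})+\mathcal N_\Omega(x_{k+1}).$$

Using the convexity of $h$ and (16), we obtain

$$(\xi_k+v_k)^T(x_*-x_{k+1})\le\phi(x_{k+1},x_*-x_{k+1})\le-\tfrac\mu2e_{k+1}^2.$$

Therefore $e_{k+1}\le(2/\mu)(|\xi_k|+|v_k|)$. Since $|s_k|\le e_k+e_{k+1}$ and $\theta_k+\tau_k\to0$, this implies

$$e_{k+1}\le C(\theta_k+\tau_k)\,e_k\quad\text{for large }k, \tag{22}$$

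which proves Q-superlinear convergence.

In particular, $e_k$ is eventually decreasing. By (18), $\varepsilon_j\le Ce_k^\alpha$ for all $j\ge k$, when $k$ is large. Under the additional hypotheses, Lemma 3.5 provides $j\in\{k,\dots,k+n\}$ with $\theta_j\le Ce_k^\alpha$. By (22),

$$e_{k+n+1}\le e_{j+1}\le Ce_k^{1+\alpha}.$$

**QED**

We finish with a statement in which convergence of the iterates is not assumed.

**Corollary 5.4.** *Let $F$ have a locally Hölder continuous Hessian on an open set containing $\Omega$. Assume that the level set $\{x\in\Omega\mid f(x)\le f(x_0)\}$ is compact and contains exactly one critical point $x_*$, which satisfies (14). Then, for every symmetric $B_0$, Algorithm 2.1 with the choices (5) either stops at $x_*$ or converges to it R-linearly, with bounded matrices.*

*If A5 holds and only finitely many updates are skipped, the convergence is Q-superlinear. The condition on skipping is automatic if (4) is used whenever (3) fails.*

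**Proof.** The accepted steps are bounded, so the radii and the trial points are bounded too. Hence A3 holds.

Every minimizer of (1) is critical, because $f(x+td)-f(x)\le t\phi(x,d)+O(t^2)$ as $t\downarrow0$ for feasible $d$. So $x_*$ is the unique minimizer.

If the algorithm does not stop, Theorem 4.4 shows that $x_*$ is a limit point. Then $f(x_k)\downarrow f(x_*)$ and, by compactness, $x_k\to x_*$. Theorems 5.2 and 5.3 now apply. **QED**

## 6 Examples

Examples 6.1–6.3 concern the matrix recurrence alone. Examples 6.4 and 6.5 are runs of Algorithm 2.1 with the Euclidean trust region.

**Example 6.1. Linear growth is attained.** Let $n=2$, $r\le1/\sqrt2$, $B_0=0$ and $s_k=(0,1)^T$. Let $y_k$ run cyclically through $(1,1)^T$, $(0,2)^T$, $(0,0)^T$. Then $v_k$ runs through $(1,1)^T$, $(-1,1)^T$, $(0,-2)^T$. The test (3) always holds, $|y_k|\le2|s_k|$, and $B_{3j}=\operatorname{diag}(2j,0)$.

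**Example 6.2. The slope depends exponentially on $n$.** Suppose that the current matrix vanishes on a $j$-dimensional subspace $V$, and let $u\in V$ be a unit vector. We claim that $2^j-1$ updates (2), satisfying (3) and $|y|\le|s|$, can add $\pm r^{1-j}uu^T$ to the matrix, with either sign.

For $j=1$, take $s=u$ and $y=\pm u$. Assume the claim for $j$, let $\dim V=j+1$, and put $R=r^{1-j}$. Choose orthonormal vectors $u_1,u_2\in V$ and add $Ru_1u_1^T$. Working in $V\cap u_1^\perp$, add $-Ru_2u_2^T$. Then take

$$s=u_1\cos t+u_2\sin t,\qquad y=0,\qquad \cos2t=\mp r.$$

We have $|v|=R$ and $v^Ts=\pm rR$, so (3) holds. The total matrix added acts in the plane of $u_1$ and $u_2$, annihilates $s$, and has trace $\pm R/r$. It equals $\pm(R/r)uu^T$ if $u_1,u_2$ are positioned so that $u$ lies in their plane and is orthogonal to $s$. This proves the claim.

Starting from $B_0=0$, we thus reach $|B_k|=r^{1-n}$ with $k=2^n-1$. So the factor $2\kappa$ in Corollary 3.4 cannot be replaced by anything smaller than $\frac12(2r)^{1-n}$.

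**Example 6.3. Enlarging the denominator destroys the linear bound.** In the experiments of [9], a small denominator is enlarged instead of the update being skipped. Consider the rule that replaces $v^Ts$ in (2) by

$$\operatorname{sgn}(v^Ts)\max\{|v^Ts|,\ r|v||s|\}.$$

Let $u_1,u_2$ be an orthonormal basis of $\mathbb R^2$, and let $B=Ru_1u_1^T$ with $R\ge1$. Take $s=u_1/(2\sqrt R)+u_2$ and $y=u_2$. Then

$$v=-\tfrac12\sqrt R\,u_1+u_2,\qquad v^Ts=\tfrac34,\qquad |v||s|\le\tfrac54\sqrt R.$$

The new matrix is positive definite, and its largest eigenvalue is at least $R+\sqrt R/5\ge(\sqrt R+1/11)^2$.

A second update, with $y=0$ and $s$ along the other eigenvector, removes the smaller eigenvalue. Repeating the two updates, we obtain $|B_k|\ge ck^2$, although $|y_k|\le|s_k|$ throughout.

**Example 6.4. Skipping can prevent superlinear convergence.** Let $f(x)=|x|^2/2$ on $\mathbb R^2$, $x_0=(2,1)^T$, $B_0=\operatorname{diag}(5/2,\,5/8)$ and $\Delta_k=2$. Solve the subproblems exactly and use the skipping option. By induction,

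$$x_k=(3/5)^k\,(2,\,(-1)^k)^T,\qquad v_k=x_{k+1},\qquad v_k^Ts_k=0,\qquad\rho_k=1.$$

Every update is skipped, whatever the value of $r$, and the convergence is only linear.

**Example 6.5. Gradient differences across a kink.** In [9], $y_k$ is the difference between the gradients of the pieces that are active at $x_{k+1}$ and at $x_k$. This choice need not satisfy A3, and Theorem 4.4 fails for it.

Let $f(a,b)=\max\{-a+b,\,-a-b\}$, $\Omega=\{(a,b)\mid a\le5\}$ and $\phi(x,s)=f(x+s)-f(x)$. Take $r\le3/5$ and $\Delta_k=3$. With $t_k=2^{-k}$, consider

$$x_k=(4-4t_k,\ (-1)^kt_k)^T,\qquad s_k=x_{k+1}-x_k,\qquad B_k=\operatorname{diag}\big(0,\ 2/(3t_k)\big).$$

Then $y_k=(0,\,-2(-1)^k)^T$ and $v_k=y_k/2$. The test (3) holds, and (2) produces $B_{k+1}$.

Since $f$ has Lipschitz constant $\sqrt2$, we have $-m_k\le1/M_k\le3t_k/2$. On the other hand, $P_k=7t_k/4$ and $\rho_k=10/7$. So every step is admissible at Step 2 and is accepted. The iterates converge to $(4,0)^T$, which is not critical.

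## 7 Final remarks

The boundedness of the matrices, which has been a standard hypothesis in the analysis of SR1 methods, is not needed for the convergence results above. The angle test alone limits the growth to the rate that trust region methods tolerate. When the iterates converge to a solution satisfying A4, boundedness is a consequence of the algorithm.

For the nonsmooth method of [9], this shows that growing rank-one matrices can be admitted, and it indicates how to build them. Gradient differences should be taken within the smooth pieces, as in (6). Small denominators should lead to skipping or to (4). Our theorems do not cover the particular update tested in [9], and Examples 6.3 and 6.5 exhibit the difficulties caused by its two departures from these rules.

The constant $\kappa$ is very large for the customary values of $r$, so the results are qualitative. Example 6.2 shows that an exponential dependence on $n$ is unavoidable for arbitrary secant data. It would be interesting to know whether the steps generated by a trust region method allow a better bound.

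Two further questions remain open. We do not know whether the lower limit in Theorem 4.4 can be replaced by a limit. Also, for minimax functions with curved pieces we have proved only global convergence. Theorem 3.3 applies with $A$ equal to the Hessian of the Lagrangian, but a superlinear method for that class must also deal with the Maratos effect.
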